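# Polynomial complexity by poll ordering: pattern search with sparse directions on nonsmooth weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Custódio, Dennis and Vicente observed that reordering the poll directions saves function evaluations when pattern search is applied to nonsmooth functions. We prove that the order can make the difference between exponential and polynomial complexity. Let $f$ be Lipschitz continuous, weakly convex and bounded below, with known bounds on the corresponding constants. We construct a randomized ordering under which opportunistic polling, with simple decrease and no search step, reaches an approximately stationary point in Goldstein's sense with high probability after polynomially many iterations. The method starts with a small step size from a perturbation of an arbitrary point. The poll directions need not be dense in the sphere. One fixed pattern of vectors with at most five nonzero entries suffices, of size polynomial in the dimension and the inverse accuracy. Polynomially many random directions also suffice. For these random poll sets, we give a convex function on which unordered polling, complete polling and ordering by any descent direction all need exponentially many iterations. Our polynomials have very large degree, and no practical efficiency is claimed.

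*Keywords:* derivative-free optimization; generalized pattern search; opportunistic polling; poll ordering; weakly convex functions; worst-case complexity.

## 1. Introduction

An opportunistic direct search method moves to the first poll point that improves the objective function, so its behaviour depends on the order of the poll. Custódio & Vicente (2007) sorted the poll directions by their angles with a negative simplex gradient. Custódio *et al.* (2008) studied this strategy for nonsmooth functions and found that it saved evaluations and often improved the final value. Their theorems concern limits of simplex gradients, and leave open what the order itself can achieve. Models and derivative information have also been used to sort or prune the poll (Abramson *et al.*, 2004; Conn & Le Digabel, 2013).

The standard nonsmooth theory examines unsuccessful iterations, at which the order is irrelevant. For generalized pattern search (GPS), it gives nonnegative Clarke derivatives along finitely many directions (Audet & Dennis, 2002), and GPS can indeed stall away from the minimizer of a convex function (see Kolda *et al.*, 2003). The usual remedy is to make the directions dense in the sphere (Audet & Dennis, 2006). This is expensive: the recent bound of Palmieri *et al.* (2026), for random polling of Lipschitz functions with noisy values, contains the factor $\epsilon^{1-n}$. Other remedies use knowledge of the kinks (Bogani *et al.*, 2009) or a smoothing function (Garmanjani & Vicente, 2013). Outside direct search, methods that estimate gradients of a randomized smoothing have polynomial bounds, much smaller than ours (Nesterov & Spokoiny, 2017; Kornowski & Shamir, 2024).

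We show that, for Lipschitz weakly convex functions, ordering can take the place of density. With a suitable pattern of polynomial size, a small step size and a perturbed starting point, a randomized ordering makes GPS reach approximate stationarity in polynomially many evaluations (Theorem 2.5 and Corollary 5.1). After the start, the ordering requires no evaluations of its own. With random poll sets, the customary orderings are exponentially slower on a simple convex function (Corollary 6.2). To our knowledge, these are the first polynomial bound for GPS on this class and the first such separation between poll orders.

The successful ordering mostly polls *uphill* directions first. The first improving point then improves very little, so the iterates can be steered along a level set. We steer them along randomly shifted rays, which avoid the kinks of high codimension where a poll could fail.

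Several ingredients have precedents. Lemma 3.1 is a quantitative version of the fact that the higher-order singular sets of convex functions are small (Alberti *et al.*, 1992). Lemma 3.3 resembles the catching-up scheme of Moreau (1977). Rays from an interior point are used by Renegar (2016), and our interior point is updated by a relaxation step in the manner of Agmon (1954). That least-improving moves can outperform greedy ones was observed for spin glasses by Parisi (2003).

Section 2 describes the algorithm and states the main theorem. Section 3 contains the local analysis. In Section 4, we define the ordering and prove the theorem. Section 5 applies it to GPS and to random polling, and Section 6 gives the lower bound for the customary orderings. Limitations are discussed in Section 7.

## 2. Ordered polling and rich poll sets

Let $n\ge2$, and let $B(x;\delta)$ denote a closed Euclidean ball. We assume that $f\colon\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and $\mu$-weakly convex, meaning that $f+\frac\mu2\|\cdot\|^2$ is convex. Convex functions and finite maxima of functions with Lipschitz gradients are weakly convex. The Clarke subgradients of $f$ satisfy (Clarke, 1983; Vial, 1983)

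$$f(p)\ge f(x)+g^{\rm T}(p-x)-\tfrac\mu2\|p-x\|^2\qquad(g\in\partial f(x),\ p\in\mathbb R^n).\tag{2.1}$$

Following Goldstein (1977), let $\partial_\delta f(x)$ be the convex hull of the subgradients of $f$ on $B(x;\delta)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if this compact set contains a vector of norm at most $\epsilon$. Otherwise, separation gives a unit vector $v_x$ with

$$g^{\rm T}v_x\le-\epsilon\qquad\text{for all }g\in\partial_\delta f(x).\tag{2.2}$$

Poll sets $D_k$ are finite sets of vectors with norms in $[1/2,1]$. We write $\hat d=d/\|d\|$.

ALGORITHM 2.1 Given $x_0$ and $\alpha_0>0$, do the following for $k=0,1,\dots$

1. Choose an *indicator* $w_k\neq0$ and sort $D_k$ by increasing angle with $w_k$, breaking ties in a fixed way.
2. Evaluate $f(x_k+\alpha_kd)$ in this order. At the first $d$ with $f(x_k+\alpha_kd)<f(x_k)$, declare success and set $x_{k+1}=x_k+\alpha_kd$, $\alpha_{k+1}=\alpha_k$.
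3. If there is no such $d$, set $x_{k+1}=x_k$, $\alpha_{k+1}=\alpha_k/2$.

This is the scheme tested by Custódio *et al.* (2008), who used coordinate directions and a negative simplex gradient as indicator. Our poll sets need only look dense in projections of dimension five. Let $\kappa=(5n)^{-1/2}$, and let $P_E$ be the orthogonal projector onto a subspace $E$.

DEFINITION 2.2 A set $D$ is *$\theta$-rich* if, for every subspace $E$ of dimension at most five and every unit vector $e\in E$, there are $d\in D$ and $\tau\ge\kappa$ with $\|P_E\hat d-\tau e\|\le\theta$.

We will use twice the following standard maximal volume argument (see Goreinov *et al.*, 1997).

LEMMA 2.3 If $V\in\mathbb R^{n\times j}$ has orthonormal columns, then some $j$ of its rows form a matrix $V_I$ with $\|V_I^{-1}\|\le\sqrt{jn}$.

*Proof.* Choose $I$ to maximize $|\det V_I|$. By Cramer's rule, the entries of $VV_I^{-1}$ lie in $[-1,1]$. Hence $\|V_I^{-1}\|=\|VV_I^{-1}\|\le\sqrt{jn}$. □

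PROPOSITION 2.4 For $0<\theta\le1/2$, let $N=\lceil5/\theta\rceil$. Let $D(\theta)$ consist of the vectors of $N^{-1}\mathbb Z^n$ with norm in $[1/2,1]$ and at most five nonzero entries. Then $D(\theta)$ is a $\theta$-rich positive spanning set, and $|D(\theta)|\le(13n/\theta)^5$.

*Proof.* The set contains $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$ and has at most $n^5(2N+1)^5$ elements. Given $E$ and $e$, apply Lemma 2.3 to an orthonormal basis $V$ of $E$. Let $q$ be the vector supported on $I$ with $V^{\rm T}q=V^{\rm T}e$. Then $P_Eq=e$ and $\|q\|\le1/\kappa$, so $P_E\hat q=\tau e$ with $\tau\ge\kappa$. Round the entries of $\hat q$ towards zero to multiples of $1/N$. This gives $d\in D(\theta)$ with $\|d-\hat q\|\le\theta/2$, and so $\|\hat d-\hat q\|\le\theta$. □

THEOREM 2.5 Let $f$ be $L$-Lipschitz and $\mu$-weakly convex, and let $f(\bar x)-\inf f\le\Delta$. Given $\delta>0$, $0<\epsilon\le L$ and $0<\beta<1$, set

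$$\theta=\Big(\frac{\epsilon}{1000\,nL}\Big)^{46},\qquad Q=n+\frac L\epsilon+\frac{\Delta}{L\delta}+\frac{\mu\Delta}{L^2}+\frac1\beta .$$

Let $D_0,D_1,\dots$ be any $\theta$-rich poll sets, fixed in advance. Run Algorithm 2.1 with the starting point $x_0\in B(\bar x;\delta)$, the step size $\alpha_0$ and the randomized indicators of Section 4.1. With probability at least $1-\beta$, some iterate $x_k$ with $k\le Q^C$ is $(\delta,\epsilon)$-stationary and all earlier iterations are successful. Here $C$ is an absolute constant.

Choosing $x_0$ takes $2n$ evaluations. Thereafter, the indicators depend only on the starting data, the previous iterates, random numbers and $n,L,\mu,\Delta,\delta,\epsilon,\beta$.

Some perturbation of $\bar x$ is unavoidable. For $f=\|\cdot\|_\infty$ and $n\ge6$, polling $D(\theta)$ at $(1,\dots,1)$ fails for every step size. Thus $D(\theta)$ does have traps, and the theorem says that the ordering avoids them.

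## 3. Thin subdifferentials and pursuit of a target

Replace $f$ by $f(R_0\,\cdot)/(LR_0)$, where $R_0=\min\{\delta/10,\theta L/(4\mu)\}$, and replace $\epsilon$ by $\epsilon/L$. The new gap $\Delta/(LR_0)$, again denoted by $\Delta$, is at most a fixed power of $Q$. In Sections 3 and 4, we may therefore assume

$$L=1,\qquad \mu\le\theta/4,\qquad \delta=10,$$

and *stationary* means $(10,\epsilon)$-stationary. Put $\lambda=\epsilon/(1000n)$, so that $\theta=\lambda^{46}$, and define

$$a=\lambda,\quad r=\lambda^2,\quad b=\lambda^4,\quad s=\lambda^5,\quad \sigma=\lambda^{21},\quad \zeta=\lambda^{45},$$

$$\rho=\frac{\beta\lambda^{441}}{\Delta+1},\quad h=\sigma\rho,\quad J=\frac{\rho}{\lambda^3},\quad \alpha=\frac{\theta\rho}4,\quad M=\Big\lceil\frac{10}{\lambda^3h}\Big\rceil .$$

We use without comment that $n\lambda\le10^{-3}$, $\kappa\epsilon\ge100\lambda$ and $\alpha\le\sigma h=\zeta J$.

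### 3.1 *Random balls are thin*

Call a ball *thin* if all subgradients of $f$ on it lie within distance $\theta$ of one linear subspace of dimension at most four. A ball contained in a thin ball is thin.

LEMMA 3.1 Let $c$ be fixed. Let $\xi$ be a random vector with $\|\xi\|\le1$ whose coordinates are independent and have densities at most $1/s$. Then $B(c+\xi;6J)$ fails to be thin with probability at most $\lambda^{-396}J^4$.

*Proof.* We may assume $n\ge5$. The function $F=f+\frac\mu2\|\cdot-c\|^2$ is convex, and its subgradients on $B(c;2)$ have norm at most $2$.

Suppose that $\|z-c\|\le1$ and that $B(z;6J)$ is not thin. Let $G$ be the compact set of subgradients of $F$ on this ball. They differ from those of $f$ by at most $2\mu\le\theta/2$. Hence $G$ does not lie within $\theta/2$ of any affine subspace of dimension three.

Choose a four-dimensional simplex of maximal volume with vertices in $G$. By maximality, each of its five heights exceeds $\theta/2$. The reciprocal of the inradius of a simplex is the sum of the reciprocals of its heights, so the inradius exceeds $\theta/10$. By Lemma 2.3, the projection of the simplex onto some four-dimensional coordinate subspace $\mathbb R^I$ contains a ball $B(\bar g;2\omega)$ of that subspace, where $\omega=\theta/(40\sqrt n)$.

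Every $g\in G$, and hence every $g\in\operatorname{conv}G$, satisfies $F(z+q)\ge F(z)+g^{\rm T}q-24J$ for all $q$. Therefore

$$F(z+q)\ge F(z)+\bar g^{\rm T}q+2\omega\|q\|-24J\quad\text{for all }q\in\mathbb R^I,\qquad \|\bar g\|\le2-\omega.\tag{3.1}$$

Let $Z_I$ be the closed set of points $z$ for which some $\bar g\in\mathbb R^I$ satisfies (3.1). Fix a translate $A$ of $\mathbb R^I$. If $z\in Z_I\cap A$ and $g\in B(\bar g;\omega)$, then (3.1) shows that $x\mapsto F(x)-g^{\rm T}x$ attains its minimum on $A$, and that all minimizers lie within $24J/\omega$ of $z$. Thus points of $Z_I\cap A$ more than $48J/\omega$ apart have disjoint balls $B(\bar g;\omega)$.

At most $(2/\omega)^4$ such balls fit in the ball of radius $2$ in $\mathbb R^I$. Consequently $Z_I\cap A$ is covered by at most $(2/\omega)^4$ cubes of side $96J/\omega$. Conditioning on the coordinates outside $I$ and summing over $I$, we bound the required probability by

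$$n^4\Big(\frac{192J}{\omega^2s}\Big)^4=\Big(\frac{307200\,n^2J}{\theta^2s}\Big)^4\le\lambda^{-396}J^4.\qquad\square$$

### 3.2 *A single poll*

On a thin ball, either the poll advances along the indicator, or the indicator is nearly an outer normal of the level set.

LEMMA 3.2 Suppose that $x=x_k$ is not stationary, $\alpha_k=\alpha$, $B(x;\alpha)$ is thin and $D_k$ is $\theta$-rich. Let $w=w_k/\|w_k\|$. Then iteration $k$ is successful. If the accepted direction satisfies $w^{\rm T}\hat d<\theta$, then

$$w^{\rm T}(p-x)\le\zeta\rho+2\zeta\|p-x\|\le7\zeta\quad\text{whenever } f(p)\le f(x)\text{ and }\|p-x\|\le3.\tag{3.2}$$

*Proof.* Let $G=\partial_\alpha f(x)$. There is a subspace $E$ of dimension at most five that contains $w$ and is within $\theta$ of every point of $G$. Consider any $v$ with

$$\|v\|\le2,\qquad g^{\rm T}v\le-\epsilon\zeta/2\quad\text{for all }g\in G.\tag{3.3}$$

Then $g^{\rm T}P_Ev\le-\epsilon\zeta/2+2\theta\le-\epsilon\zeta/4$. Hence $e=P_Ev/\|P_Ev\|$ satisfies $g^{\rm T}e\le-\epsilon\zeta/8$. The direction $d'\in D_k$ supplied for $e$ by Definition 2.2 satisfies

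$$g^{\rm T}\hat d'\le g^{\rm T}P_E\hat d'+\theta\le-\kappa\epsilon\zeta/8+2\theta<0\qquad(g\in G).$$

By the mean-value theorem, $f(x+\alpha d')<f(x)$. If $w^{\rm T}v\ge0$, we also have $w^{\rm T}\hat d'\ge\kappa\,w^{\rm T}v/2-\theta$. Taking $v=v_x$ from (2.2) proves that the iteration is successful.

The convex cone generated by $G$ is closed, since $G$ is compact and $0\notin G$. Let $w'$ be the projection of $w$ onto it, and suppose that $\|w-w'\|>\zeta$. The unit vector $v_0$ along $w-w'$ satisfies $w^{\rm T}v_0>\zeta$ and $g^{\rm T}v_0\le0$ on $G$. Thus $v=v_0+(\zeta/2)v_x$ satisfies (3.3) and $w^{\rm T}v\ge\zeta/2$. It yields an improving direction with $w^{\rm T}\hat d'\ge\kappa\zeta/4-\theta\ge\theta$. The accepted direction comes no later in the order, so $w^{\rm T}\hat d\ge\theta$.

If $w^{\rm T}\hat d<\theta$, it follows that $\|w-w'\|\le\zeta$. Since $\|w'\|\le1$, we can write $w'=\tau g$ with $g\in G$ and $0\le\tau\le1/\epsilon$. For $p$ as in (3.2), $x'\in B(x;\alpha)$ and $g'\in\partial f(x')$, inequality (2.1) gives

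$$g'^{\rm T}(p-x)\le\alpha+f(p)-f(x')+\tfrac\mu2\|p-x'\|^2\le3\alpha+3\mu\|p-x\|.$$

This bound passes to the convex combination $g$. Now (3.2) follows from $3\alpha/\epsilon\le\zeta\rho$ and $3\mu/\epsilon\le\zeta$. □

### 3.3 *Following a level set*

To *pursue* a target $z$, perform iterations with $w_k=z-x_k$ as long as $\|z-x_k\|>\rho/4$, but stop after any iteration whose accepted direction has cosine less than $\theta$ with $w_k$. In the latter case the pursuit is *blocked*, and its *end point* $x$ is the last poll centre. Otherwise, its end point $x$ is the iterate that lies within $\rho/4$ of $z$. We write

$$\eta=\|z-x\|,\qquad w=(z-x)/\eta\quad\text{(for a blocked pursuit)}.$$

The next pursuit begins within $\alpha$ of $x$, at a point of no larger value.

Call a pursuit *regular* if it begins within $4J$ of its target and all its iterations satisfy the hypotheses of Lemma 3.2. Since $\alpha\le\theta\|z-x_k\|$, each iteration that does not block it reduces $\|z-x_k\|$ by at least $\alpha\theta/4$. A regular pursuit therefore takes at most

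$$1+16J/(\alpha\theta)\le\lambda^{-96}\tag{3.4}$$

iterations. Its poll centres and its end point are no farther from $z$ than its first point. If it is blocked, then $(x,w)$ satisfies (3.2).

The next lemma shows that moving the target by about $h$ lowers the function value by only a tiny fraction of $h$.

LEMMA 3.3 Suppose that a regular pursuit of $z$ is blocked at $x$ with $\rho/2\le\eta\le3J$. Let the next pursuit be regular, with target $z+q$, where $\|q\|\le2h$. Then it is blocked too, and its end point $x'$ and distance $\eta'$ satisfy

$$|\eta'-\eta-w^{\rm T}q|\le29\sigma h,\qquad f(x)-f(x')\le34\sigma h.$$

*Proof.* First,

$$\eta'\le\|\eta w+q\|+\alpha\le\eta+w^{\rm T}q+\frac{\|q\|^2}{2\eta}+\alpha\le\eta+w^{\rm T}q+5\sigma h.\tag{3.5}$$

Thus $\|x'-x\|\le7J$, and $l=f(x)-f(x')$ lies in $[0,7J]$. The point $p=x'+lw$ satisfies $f(p)\le f(x)$ and $\|p-x\|\le14J$. By (3.2), $w^{\rm T}(x'-x)+l\le29\zeta J=29\sigma h$. Hence

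$$\eta'\ge w^{\rm T}(z+q-x')\ge\eta+w^{\rm T}q+l-29\sigma h.$$

Together with (3.5), this proves both estimates. It also gives $\eta'>\rho/4$, so the pursuit is blocked. □

## 4. The ordering

The targets will lie on rays issuing from near a point $y$ inside the current sublevel set. To keep $y$ well inside as the level falls, we control

$$\varphi(y)=\max_{e\in D_\oplus}f(y+ae).$$

This function is never evaluated after the start. What is needed about it is learned by touring the level set.

### 4.1 *Description*

Let $U=\{\hat d:d\in D(\lambda)\}$. This set is $\lambda$-rich and $|U|\le\lambda^{-10}$. For each $e\in D_\oplus$ and $d\in U$, fix a shortest arc of the unit sphere joining them, and divide it into $M$ equal parts. A *perturbation* is a fresh random vector, uniform in $[-s,s]^n$. Its norm is at most $b/1000$.

Targets have the form $z=o+tu$, where $o$ is the origin of a ray and $u$ is its unit direction. To *slide* to a new ray, replace $t$ by $t-h$ if the last pursuit ended with $\eta>\rho$, and by $t+h$ otherwise. Then pursue the point with parameter $t$ on the new ray.

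**Start.** Set $y=\bar x$, choose $u\in D_\oplus$ with $f(y+au)=\varphi(y)$, and draw a perturbation $\xi$. Set $t=a$, $x_0=y+\xi+au$ and $\alpha_0=\alpha$. Then repeat the following round.

1. **Lift.** Increase $t$ by $J$ and pursue $y+\xi+tu$.
2. **Tour.** Keep the origin at $y+\xi$. For each $(d,e)\in U\times D_\oplus$ in turn, rotate the ray along the *route* $u\to d\to e$, using $M$ slides for each arc.
   - If the route is completed with $t\le a$, end the tour with a *hit*. Set $u^+=e$ and $y^+=y-bw$, with $w$ from the last pursuit.
   - As soon as $t>1$, or if the route is completed with $t>a$, slide back through the same rays to $u$ and take the next pair.

   If no hit occurs, set $u^+=u$ and $y^+=y$.
3. **Shift.** Draw a perturbation $\xi^+$. Keeping the direction $u^+$, move the origin in $M$ equal slides from $y+\xi$ to $y+\xi^+$, and in $M$ more to $y^++\xi^+$.
4. **Dive.** Decrease $t$ by $J$ and pursue $y^++\xi^++tu^+$. Replace $(y,\xi,u)$ by $(y^+,\xi^+,u^+)$.

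If a poll fails, or a lift or slide is not blocked, all later indicators may be chosen arbitrarily. The number of pursuits in a round is at most

$$(8n|U|+2)M+2\le\lambda^{-14}/h.\tag{4.1}$$

### 4.2 *Analysis of a round*

Call a ray *safe* if $B(x;\alpha)$ is thin for every $x$ within $4J$ of $\{o+tu:0\le t\le3\}$. In this subsection, we assume that the rays used are safe and that the iterates generated so far are not stationary. A pursuit that begins within $4J$ of a target with $0\le t\le3$ is then regular. Section 4.3 verifies safety.

LEMMA 4.1 If $\|u\|=1$, $0<t\le t'\le3$ and $f(o+tu)\ge f(o)+r$, then

$$f(o+t'u)\ge f(o+tu)+(t'-t)\frac r{2t}.$$

In particular, if $t\le2$ and $t'=t+J$, the increase is at least $4\rho$.

*Proof.* For $g\in\partial f(o+tu)$, inequality (2.1) with $p=o$ gives $g^{\rm T}u\ge r/t-\mu t/2$. With $p=o+t'u$, it then gives an increase of at least $(t'-t)(r/t-\mu t'/2)$. Finally, $\mu tt'\le r$ and $Jr/4\ge4\rho$. □

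We also need two properties of the 1-Lipschitz function $\varphi$. If $x$ is not stationary and $\|y-x\|\le1$, then

$$f(y)\le\varphi(y)-3r,\qquad \varphi(p+\tau v_x)\le\varphi(p)-\epsilon\tau\quad(p\in B(y;1),\ 0\le\tau\le1).\tag{4.2}$$

For the first, take $g\in\partial f(y)$ and $e\in D_\oplus$ with $g^{\rm T}e\ge\epsilon/\sqrt n\ge1000\lambda$, and use (2.1). The second follows from (2.2) and the mean-value theorem.

At the beginning of a round, let $x$ be the latest end point (initially $x_0$), and put $\ell=f(x)$ and $z=y+\xi+tu$. We maintain three conditions:

- **(I1)** $\operatorname{dist}(y,\{\varphi\le\ell-b\})\le\lambda^3$;
- **(I2)** $f(y+2au)\ge\ell+r/4$;
- **(I3)** $0<t<2a$, $\ \|z-x\|\le J+3\rho$ and $\ell\le f(z)+\rho$.

They hold at the start. Indeed, (I3) is immediate and $|\varphi(y)-\ell|\le b$. By (4.2), the point $y+(4b/\epsilon)v_x$ proves (I1). Lemma 4.1 gives $f(y+2au)\ge\varphi(y)+r/2$, which proves (I2).

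LEMMA 4.2 If (I1)–(I3) hold at the beginning of a round, then all its pursuits are regular, all its lifts and slides are blocked, and (I1)–(I3) hold at its end with a new level $\ell^+\le\ell-\rho$.

*Proof.* Let $v=v_x$ for the end point $x$ preceding the round. Every origin $o$ used in the round is within $2b$ of $y$. By (I1) and (4.2),

$$f(o)\le\ell-2r.\tag{4.3}$$

*Step 1: the lift.* We will show by induction that the lift and every slide are blocked, with

$$\rho/2\le\eta\le3J,\qquad f(x)\ge\ell-\lambda^6,\qquad 0<t\le2.\tag{4.4}$$

Here $x$ denotes the end point of the pursuit in question. The first two bounds imply that its target satisfies

$$f(o)+r\le\ell-\lambda^6-3J\le f(z)\le\ell+3J,\tag{4.5}$$

so a positive $t$ is at least $r$.

By (I3), (4.3) and Lemma 4.1, the lifted target has value at least $\ell+3\rho$. Hence the lift is blocked with $3\rho\le\eta\le2J+4\rho\le3J$. Its end point is within $6J$ of the previous one, so it lowers $f$ by at most $6J$. This proves (4.4) for the lift.

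*Step 2: the slides.* Suppose that (4.4) holds before a slide. Apply (3.2) to $p=o+rw$, which is allowed by (4.3). Since $o-x=\eta w-tu$, we get $t\,w^{\rm T}u\ge r-7\zeta$, and so $w^{\rm T}u\ge r/4$.

The slide moves the target by $\pm hu$ plus a vector of norm at most $10/M\le\lambda^3h$. By Lemma 3.3, it is blocked, and

$$\eta'-\eta\in[-2h,-hr/8]\ \text{ if }\eta>\rho,\qquad \eta'-\eta\in[hr/8,2h]\ \text{ if }\eta\le\rho.\tag{4.6}$$

This preserves the first bound in (4.4). By Lemma 3.3 and (4.1), the total decrease so far in the round is at most

$$6J+34\sigma\lambda^{-14}\le\lambda^6/2,\tag{4.7}$$

which gives the second. The new $t$ lies in $(0,3)$, and it remains to prove that $t\le2$. Lemma 4.1 and (4.5) show that

$$t<2a\quad\text{on any ray with } f(o+2au)\ge\ell+r/5.\tag{4.8}$$

By (I2) and (4.8), every route begins with $t<2a$. On its outward part, the turning rule ensures $t\le1+h$. On the way back, each ray has already carried a target with some parameter $t_0\le1$. If $t>t_0$, Lemma 4.1 and (4.5) give $(t-t_0)r/2\le\lambda^6+6J$, so $t\le2$.

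For the shift, we claim that

$$f(y^++2au^+)\ge\ell+r/4.\tag{4.9}$$

Without a hit, this is (I2). At a hit with target $z=o+te$, where $t\le a$, Lemma 4.1 gives $f(o+2ae)\ge f(z)+r/2$. Then (4.9) follows from (4.5) and $\|y^+-o\|\le2b$. All origins in the shift are within $2b$ of $y^+$, so (4.8) gives $t<2a$ there. The induction is complete.

*Step 3: the dive.* At least $M$ slides have taken place, and $Mhr/8>3J$. By (4.6), the shift therefore ends with $\eta\le2\rho$. Let $x$ and $z$ be its last end point and target, and put $z^-=z-Ju^+$. We have $t-J>0$ and $f(z^-)\ge f(o)+r$. By Lemma 4.1,

$$f(z^-)\le f(z)-4\rho\le f(x)-2\rho.$$

Let $x^+$ be the end point of the dive and $\ell^+=f(x^+)$. Then $\|z^--x^+\|\le J+3\rho$. If the dive is not blocked, then $\ell^+\le f(z^-)+\rho/4$. If it is blocked, then $\ell^+<f(z^-)$, since otherwise (3.2) with $p=z^-$ would contradict $\|z^--x^+\|>\rho/4$.

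This proves the new (I3). The dive lowers $f$ by at most $3J$, so (4.7) gives

$$\ell-\lambda^6\le\ell^+\le\ell-\rho.\tag{4.10}$$

The new (I2) follows from (4.9). Only (I1) remains.

*Step 4: a tour without a hit.* Let $o=y+\xi$. We claim that $\varphi(o)\le\ell+b$. Suppose instead that $f(o+ae)>\ell+b$ for some $e\in D_\oplus$. Put

$$(c_1,t_1)=(u,2a),\qquad(c_2,t_2)=(e,a),$$

and choose $g_i\in\partial f(o+t_ic_i)$. Both points $o+t_ic_i$ have value greater than $\ell+b$. If $z=o+tu'$ is any target of the tour, or if $z=o$, then (2.1), (4.3) and (4.5) give

$$t\,g_i^{\rm T}u'-t_i\,g_i^{\rm T}c_i\le3J-b+5\mu<0.\tag{4.11}$$

In particular, $0<g_i^{\rm T}c_i\le1$.

Let $E=\operatorname{span}\{g_1,g_2\}$. By (2.2), the unit vector $-P_Ev/\|P_Ev\|$ has inner product at least $\epsilon$ with each $g_i$. Since $U$ is $\lambda$-rich, some $d\in U$ satisfies $g_i^{\rm T}d\ge\kappa\epsilon-\lambda\ge2a$ for $i=1,2$.

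It follows that $d\ne-c_i$. Every $u'$ on the arc between $c_i$ and $d$ is therefore a nonnegative combination of them, with coefficients summing to at least one. Hence $g_i^{\rm T}u'\ge2a\,g_i^{\rm T}c_i$. By (4.11), $t<1$ along the whole route $u\to d\to e$. This route is completed, and (4.11) with $i=2$ and $u'=e$ gives $t<a$. That is a hit, a contradiction.

Thus $\varphi(y)\le\ell+2b$. By (4.2) and (4.10),

$$\varphi\big(y+(4b/\epsilon)v\big)\le\ell-2b\le\ell^+-b.$$

Since $4b/\epsilon\le\lambda^3$ and $y^+=y$, the new (I1) holds.

*Step 5: a tour with a hit.* Let $x,w,\eta,t,e$ refer to the pursuit that produced the hit, so that $x=y+\xi+te-\eta w$ and $0<t\le a$. By (I1), choose $p$ with $\varphi(p)\le\ell-b$ and $\|p-y\|\le\lambda^3$.

Weak convexity on the segment $[p-ae,p+ae]$ gives $f(p+te)\le\varphi(p)+\mu a^2/2$. Hence $p'=p+te+\frac78bw$ satisfies

$$f(p')\le\ell-b/8+\mu\le f(x).$$

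Applying (3.2) to $p'$ yields

$$w^{\rm T}(p-y)\le-\tfrac78b+\|\xi\|+7\zeta\le-\tfrac34b.$$

Therefore $\|y^+-p\|^2\le\lambda^6-b^2/2$, and so $\|y^+-p\|\le\lambda^3-\lambda^5/4$.

By (4.2) and (4.10), the point $p^+=p+(\lambda^6/\epsilon)v$ satisfies $\varphi(p^+)\le\ell^+-b$. Since $\lambda^6/\epsilon\le\lambda^5/4$, it lies within $\lambda^3$ of $y^+$. This is the new (I1). □

### 4.3 *Proof of Theorem 2.5*

Let $K=\lfloor(\Delta+1)/\rho\rfloor+1$. Write $y_i$ and $\xi_i$ for the values of $y$ and $\xi$ at the beginning of round $i=0,1,\dots$ We regard all the independent vectors $\xi_i$ as given, and set $y_i=0$ if the run never defines it. The point $y^+$ is chosen before $\xi^+$ is used, so $y_i$ is a function of $\xi_0,\dots,\xi_{i-1}$.

Every ray of round $i$ belongs to one of the following families, where $\tau\in\{0,1/M,\dots,1\}$:

- origin $y_i+\xi_i$, and direction a division point of one of the fixed arcs;
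- origin $y_i+(1-\tau)\xi_i+\tau\xi_{i+1}$, and direction in $D_\oplus$;
- origin $(1-\tau)y_i+\tau y_{i+1}+\xi_{i+1}$, and direction in $D_\oplus$.

These families contain at most $2n(|U|+2)(M+1)\le\lambda^{-14}/h$ rays. On each ray, mark the at most $4/J$ points with parameters $0,J,2J,\dots$ in $[0,3]$. The ray is safe if the balls of radius $6J$ about its marked points are thin.

Condition on $\xi_0,\dots,\xi_{i-1}$ for the first two families, and on $\xi_0,\dots,\xi_i$ for the third. Each marked point then has the form required by Lemma 3.1. For the second family, the density bound holds because one of the weights $\tau,1-\tau$ is at least $1/2$. The probability that some ray of the first $K$ rounds is unsafe is therefore at most

$$K\cdot\frac{\lambda^{-14}}h\cdot\frac4J\cdot\lambda^{-396}J^4=4K\rho^2\lambda^{-440}\le8(\Delta+1)\rho\lambda^{-440}\le\beta.$$

Suppose that all these rays are safe. The arguments of Section 4.2 use nonstationarity only at iterates already generated. They therefore apply until the first stationary iterate appears, and all iterations before it are successful.

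Since $f(x_0)-\inf f\le\Delta+1$ and each round lowers the level by at least $\rho$, it is impossible to complete $K$ rounds without meeting a stationary iterate. By (3.4) and (4.1), one appears within

$$K\lambda^{-110}/h\le2(\Delta+1)^3\beta^{-2}\lambda^{-1013}\tag{4.12}$$

iterations. In the original units, this is at most $Q^C$. □

## 5. Two choices of poll sets

From now on, $C$ and $c$ denote positive absolute constants whose values may change.

### 5.1 *A fixed pattern*

With $D_k=D(\theta)$, Algorithm 2.1 is a GPS method with a fixed rational pattern and an empty search step.

COROLLARY 5.1 Under the assumptions of Theorem 2.5, take $D_k=D(\theta)$ for all $k$. This pattern has at most $(nL/\epsilon)^C$ directions, each with at most five nonzero entries. With probability at least $1-\beta$, the method generates a $(\delta,\epsilon)$-stationary point within $Q^C$ function evaluations.

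Suppose also that $f$ is convex and that $\{f\le f(\bar x)+L\delta\}$ has diameter at most $R$. On the same event, this point and all later iterates satisfy

$$f(x_k)-\min f\le\epsilon R+2L\delta.\tag{5.1}$$

In particular, (5.1) holds at the first unsuccessful iteration.

*Proof.* The first part combines Proposition 2.4 and Theorem 2.5. If $f$ is convex with minimizer $x_*$, every $g\in\partial_\delta f(x)$ satisfies $f(x_*)\ge f(x)+g^{\rm T}(x_*-x)-2L\delta$. This gives (5.1) at the stationary iterate, and later values are no larger. □

For convex functions, a single failed poll is thus a valid stopping test, with probability at least $1-\beta$.

### 5.2 *Random directions*

Theorem 2.5 also covers poll sets of independent uniform directions, as used by Gratton *et al.* (2015), provided there are enough of them.

PROPOSITION 5.2 For $0<\theta\le1/2$, a set of $m$ independent uniform unit vectors fails to be $\theta$-rich with probability at most $(C/\theta)^{5n}\exp(-cm\theta^4)$.

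*Proof.* Fix $E$ and $e$, and let $d$ be uniform. Since $\mathbb E(e^{\rm T}d)^2=1/n$ and $\mathbb E(e^{\rm T}d)^4\le3/n^2$, the Paley–Zygmund inequality gives $\|P_Ed\|\ge\kappa$ with probability at least $1/5$. The direction of $P_Ed$ is uniform in $E$ and independent of its length. Hence, with probability at least $c\theta^4$, we have $\|P_Ed-\tau e\|\le\theta/2$ for some $\tau\in[\kappa,1]$.

Represent $(E,e)$ by an orthonormal frame with first column $e$. The frames with at most five columns have a $\theta/6$-net in the Frobenius norm with at most $(C/\theta)^{5n}$ elements. Passing to a nearest frame of the net changes $P_E$ by at most $\theta/3$ and $e$ by at most $\theta/6$. A union bound over the net completes the proof. □

Thus polynomially many directions make the first $Q^C$ poll sets rich with high probability. Theorem 2.5 then applies conditionally on these sets.

## 6. The customary orderings

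We now show that the result is lost if only the order is changed. Let $P=I-e_1e_1^{\rm T}$, and consider the convex function

$$f(x)=\|Px\|+\gamma\,|e_1^{\rm T}x-1|,\qquad\gamma=\frac1{100n}.\tag{6.1}$$

It has $f(0)=\gamma$ and minimum value $0$. Let each $D_k$ consist of $m$ fresh independent uniform unit vectors. We allow any of three rules:

**(a)** accept the first improving direction in the order drawn;

**(b)** poll completely, and accept the best point if it improves;

**(c)** poll by increasing angle with an indicator $w_k\ne0$, chosen before $D_k$ is drawn, that satisfies $f'(x_k;w_k)\le\|w_k\|/3$.

Rule (c) includes every descent direction. It covers the negative simplex gradient whenever that vector points downhill or only moderately uphill.

THEOREM 6.1 Let $f$ be given by (6.1), let $\|x_0\|\le\gamma/100$, and let each $\alpha_k>0$ be chosen in any way before $D_k$ is drawn. Under any of (a)–(c), if $1\le mT\le e^{n/20000}/2000$, then

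$$\mathbb P\{f(x_T)\le\gamma/2\}\le1/10.$$

*Proof.* The hypothesis forces $n\ge10$. We use the bound $\mathbb P\{|v^{\rm T}d|>\tau\}\le2e^{-n\tau^2/2}$ for a unit vector $v$ and a uniform direction $d$ (Ball, 1997). Put $\chi=me^{-n/20000}$ and

$$\Psi(x)=f(x)-2\|Px\|=2\gamma|e_1^{\rm T}x-1|-f(x).$$

Along the run, $|\Psi|\le f\le2\gamma$. We claim that, conditionally on the past,

$$\mathbb E[\Psi(x_{k+1})-\Psi(x_k)]\ge-16\gamma\chi.\tag{6.2}$$

In this proof, write $x=x_k$, $\alpha=\alpha_k$ and $\nu=\|Px\|$.

*Large steps: $\alpha>\nu/20$.* An improving direction satisfies $\|P(x+\alpha d)\|<\nu+\gamma\alpha$. If also $|e_1^{\rm T}d|\le1/2$ and $|(Px)^{\rm T}d|\le\nu/100$, squaring gives

$$\alpha(3/4-\gamma^2)<2\nu(\gamma+1/100),$$

which contradicts $\alpha>\nu/20$. Success therefore has probability at most $4\chi$. Since $\Psi$ changes by at most $4\gamma$, (6.2) follows.

*Small steps: $\alpha\le\nu/20$.* Put $\Gamma(d)=f(x)-f(x+\alpha d)$ and $S=\{d:\Gamma(d)>0\}$. Accepting $d$ increases $\Psi$ by at least $\Gamma(d)-2\gamma\alpha$. We bound the expectation of this last quantity, taken as zero on failure. Rule (b) succeeds exactly when (a) does, with at least as large a decrease, so it is enough to treat (a) and (c).

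Let $g=Px/\nu$. Set $w=-g$ under (a), and $w=w_k/\|w_k\|$ under (c). In both cases $g^{\rm T}w\le1/3+\gamma\le1/2$. The unit vector $v$ along $w-g$ therefore satisfies

$$v^{\rm T}w\ge1/2,\qquad v^{\rm T}g\le-1/2.$$

Let $\pi(A)$ be the probability that a direction in $A$ is accepted. With respect to the uniform measure, $\pi$ has density $1_S(d)\psi(w^{\rm T}d)$ with $\psi$ nondecreasing. Indeed, $\psi$ is constant under (a), while under (c)

$$\psi(\tau)=m\big(1-\mathbb P\{d'\in S,\ w^{\rm T}d'>\tau\}\big)^{m-1}.$$

Define

$$A=\{d:0<\Gamma(d)<12\gamma\alpha,\ |v^{\rm T}d|\le1/20\},\qquad A'=\{d:\Gamma(d)\ge12\gamma\alpha\}.$$

Move $A$ along the flow $\dot d=v-(v^{\rm T}d)d$ on the sphere for time $50\gamma=1/(2n)$. Throughout the motion $|v^{\rm T}d|\le1/10$, so $w^{\rm T}d$ increases. The gradient of $\|P\cdot\|$ at $x+\alpha d$ is within $2\alpha/\nu\le1/10$ of $g$. Thus $\Gamma$ increases at rate at least

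$$\alpha(1/2-1/10-1/10-\gamma)\ge\alpha/4,$$

and the flow carries $A$ into $A'$.

The divergence of the flow is $-(n-1)v^{\rm T}d$, so its Jacobian on $A$ is at least $e^{-1/20}\ge1/2$. Hence $\pi(A')\ge\pi(A)/2$. Also $\pi(S\setminus(A\cup A'))\le2me^{-n/800}\le2\chi$. It follows that

$$\int(\Gamma-2\gamma\alpha)\,{\rm d}\pi\ge10\gamma\alpha\,\pi(A')-2\gamma\alpha\,\pi(A)-4\gamma\alpha\chi\ge-4\gamma\alpha\chi.$$

As $\alpha\le1$, this proves (6.2).

Summing (6.2) and using $f\ge\Psi$, we obtain

$$\mathbb E[f(x_0)-f(x_T)]\le2\|Px_0\|+16\gamma\chi T\le0.03\gamma.$$

Since $f(x_0)\ge0.99\gamma$, Markov's inequality concludes the proof. □

COROLLARY 6.2 For all large $n$, there are $m\le n^C$, a step size $\alpha_0$ and a distribution of $x_0$ with the following property for the function (6.1) and $m$ random directions per poll. With the ordering of Section 4.1, Algorithm 2.1 reaches $f\le\gamma/2$ within $n^C$ evaluations with probability at least $9/10$. With the same data and any of the rules (a)–(c), it needs more than $e^{cn}$ iterations with probability at least $9/10$.

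*Proof.* Apply Theorem 2.5 with $\bar x=0$, $L=2$, $\mu=0$, $\Delta=\gamma$, $\delta=\epsilon=\gamma/100$ and $\beta=1/20$. By Proposition 5.2, some $m\le n^C$ makes all the required poll sets rich with probability at least $19/20$. The argument for (5.1) applies with $R=3$ and gives $f\le0.07\gamma$. Since $\|x_0\|\le\delta$, Theorem 6.1 gives the second assertion. □

## 7. Concluding remarks

For nonsmooth weakly convex functions, the order of an opportunistic poll can change the complexity of the method from exponential to polynomial. With the ordering and start given here, density of the directions in five-dimensional projections replaces density in the sphere. For the random poll sets of Section 6, even an exact steepest descent indicator cannot achieve this, so more accurate simplex gradients would not be enough.

The results have clear limits. The exponents in (4.12) and in the size of the pattern were chosen to make the inequalities easy to check, and they are far too large for computation. The ordering needs bounds on $L$, $\mu$ and $\Delta$, and the accuracy must be fixed in advance. Theorem 2.5 does not cover the $2n$ coordinate directions alone. Theorem 6.1 is proved only for random poll sets, and covers simplex gradients only under the condition in rule (c).

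It remains open whether a simple uphill-first rule attains a polynomial bound of moderate degree, and whether weak convexity can be dropped.
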